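# A Short Proof of the Vertex Cover Bounds for Lower-Bounded Clustering with Conflicts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lower-bounded clustering asks for a partition of a set of objects into clusters of at least $k$ elements with smallest maximum radius or diameter. Casel (IPEC 2018) studied symmetric non-negative distances that may violate the triangle inequality, with the vertex cover number $p_c$ of the graph of violations as parameter. Her main result is that there are parameterised approximations with ratio 2 for diameter and ratio 3 for radius, and that the ratio 3 is optimal unless $\mathsf{FPT}=\mathsf{W}[2]$.

We give a short, self-contained proof. Both algorithms become instances of one procedure: a scan of the vertices, followed by a single bipartite matching that chooses centres and members simultaneously. Both run in time $\mathcal O^*(B_{p_c})$, where $B_m$ is the $m$th Bell number. For radius this saves a factor $2^{p_c}$. The lower bound follows from a streamlined version of Casel's reduction.

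**2012 ACM Subject Classification** Theory of computation: Approximation algorithms analysis; Parameterized complexity and exact algorithms

**Keywords and phrases** lower-bounded clustering, non-metric distances, bipartite matching, parameterised approximation

## 1 Introduction

Approximation algorithms for clustering typically replace an unknown optimal centre by a nearby object and use the triangle inequality to bound the loss. Lower-bounded clustering, also called $r$-gather, is a standard example. For metric distances, a greedy choice of centres followed by a flow computation gives ratio 2, see Aggarwal et al. [2] and Abu-Khzam et al. [1]. For arbitrary distances, no constant ratio is possible in polynomial time unless $\mathsf P=\mathsf{NP}$ [1].

Casel [4] interpolates between these cases. She calls a pair of objects a *conflict* if some two-step detour is shorter than their distance, and considers the minimum number $p_c$ of objects that meet all conflicts. Her main result (Theorems 5, 6 and 9 of [4]) has three parts. Diameter has a 2-approximation in time $\mathcal O^*(B_{p_c})$. Radius has a 3-approximation in time $\mathcal O^*(2^{p_c}B_{p_c})$. No parameterised approximation for radius has a constant ratio below 3, unless $\mathsf{FPT}=\mathsf{W}[2]$. The arguments sketched there are the only proof of this result that we know of.

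The radius algorithm is the most involved part. After guessing how an optimal solution treats a vertex cover, it selects centres by a matching, builds a preliminary partition around them, and rebalances that partition by a flow. The last two stages have to be modified to respect the guess. The stages also interact, because a vertex selected as a centre may be indispensable to another cluster.

Our simplification is to *leave the centres undecided*. For a cluster we record only a set of candidate centres, and we admit as members the vertices that are close to all candidates. The centre is then just one of $k$ slots to be filled. This removes the separate selection of centres, the preliminary partition and the moving of vertices between clusters. One lemma, which does not mention distances, does the algorithmic work for both objectives. Each ratio then takes one line of triangle inequalities.

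Several ingredients are inherited. Greedy selection followed by an assignment computation comes from [1, 2]. Guessing a partition of the vertex cover, the distance estimates and the gadget for the lower bound come from [4], and our argument for diameter is essentially Casel's in the new setting. The ratio 3 is also familiar from the metric $r$-gathering problem [3]. What we add is the common lemma with its slot for the centre, a smaller set of guesses for radius, and a reduction that needs neither a multicoloured source problem nor exact cardinalities.

Theorems 2, 3 and 6 below together give Casel's main result, with the better running time for radius. In each case the proof directly precedes the statement. The same lemma also yields Theorems 1–4 of [4]. We do not treat the results of [4] on $\mathcal P_3$-covers and split vertex deletion sets.

## 2 Preliminaries

The notation $\mathcal O^*$ hides factors polynomial in the input size. The Bell number $B_m$ counts the partitions of an $m$-element set. It is non-decreasing and satisfies $2^{m-1}\le B_m\le m^m$ for $m\ge1$.

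We use two external results. A maximum matching in a bipartite graph can be computed in polynomial time [6]. The problem Dominating Set, which asks whether a graph has a dominating set of size at most $\ell$, is $\mathsf W[2]$-hard with parameter $\ell$ [5].

### 2.1 Problem Definition

As in [1, 4], an instance is a graph on a set $V$ of $n$ vertices, with non-negative edge weights and an integer $1\le k\le n$. The distance $d(u,v)$ is the weight of $\{u,v\}$ if this is an edge, and the length of a shortest path otherwise. Our algorithms use only that $d$ is symmetric and non-negative with $d(v,v)=0$.

A *$k$-cluster* is a partition of $V$ into sets of size at least $k$, called *clusters*. For a cluster $Q$ let
$$\operatorname{diam}(Q)=\max_{u,v\in Q}d(u,v),\qquad \operatorname{rad}(Q)=\min_{c\in Q}\max_{v\in Q}d(c,v).$$
A vertex $c$ attaining the minimum is a *centre* of $Q$. Note that it must belong to $Q$. The problems $(\|\cdot\|_\infty,\mathrm{diam})$-$k$-CLUSTER and $(\|\cdot\|_\infty,\mathrm{rad})$-$k$-CLUSTER ask for a $k$-cluster minimising the largest diameter and the largest radius, respectively.

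For $T\subseteq V$ we write
$$N_\rho(T)=\{v\in V: d(v,t)\le\rho\text{ for all }t\in T\}.$$

### 2.2 Conflicts

A pair $\{u,v\}$ is a *conflict* if $d(u,v)>d(u,x)+d(x,v)$ for some $x\in V$. The *conflict graph* has the conflicts as its edges and their endpoints as its vertex set $P$. We write $p=|P|$, and $p_c$ for the vertex cover number of this graph. Every vertex cover $S$ of the conflict graph satisfies
$$d(u,v)\le d(u,x)+d(x,v)\qquad\text{for all }u,v\notin S\text{ and all }x\in V. \tag{1}$$
The middle vertex $x$ is allowed to lie in $S$.

Branching on the two endpoints of an uncovered conflict finds a minimum vertex cover in time $\mathcal O^*(2^{p_c})$. This is within all the time bounds below.

## 3 Completion by One Matching

A *frame* is a pair $(C,A)$ of subsets of $V$, its *candidates* and its *area*. A set $Q$ *fits* the frame if
$$Q\cap C\neq\emptyset\quad\text{and}\quad Q\subseteq A.$$
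A vertex is *covered* by a list of frames if it lies in one of their areas.

The following procedure receives a list $L$ of at most $n$ frames, and a further frame $F_v$ for every $v\in V$.

**step (1)** Go through $V$ once. Whenever the current vertex $v$ is not covered by the current list, append $F_v$.

**step (2)** Give each frame $(C,A)$ of the list $k$ slots. One slot accepts the vertices of $C\cap A$, and the others accept the vertices of $A$. Use bipartite matching to fill all slots with distinct vertices. The vertices in the slots of a frame form its cluster. Add each remaining vertex to the cluster of any frame whose area contains it.

The procedure takes polynomial time. It reports failure if step (2) cannot be carried out.

Suppose there is a $k$-cluster $\mathcal Q$, unknown to the procedure, with the following properties. Here $Q(v)$ denotes the cluster of $\mathcal Q$ containing $v$.

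**(i)** Pairwise different clusters of $\mathcal Q$ can be assigned to the frames of $L$ so that each fits its frame.

**(ii)** For every vertex $v$ not covered by $L$, the cluster $Q(v)$ fits $F_v$.

Step (1) preserves (i). Indeed, when $F_v$ is appended, assign $Q(v)$ to it. This cluster fits by (ii). It has not been assigned before, since all vertices of previously assigned clusters are covered and $v$ is not. From then on $v$ is covered, so the final list covers $V$.

A cluster that fits a frame can fill its $k$ slots, and the assigned clusters are disjoint. Hence the matching in step (2) exists. Each cluster produced has at least $k$ vertices, contains a candidate of its frame and lies in its area. This proves:

▶ **Lemma 1.** *If (i) and (ii) hold for some $k$-cluster, then the procedure returns, in polynomial time, a $k$-cluster in which every cluster fits a frame of $L$ or one of the frames $F_v$.*

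## 4 Parameterisation by a Vertex Cover of the Conflict Graph

Let $S$ be a minimum vertex cover of the conflict graph. Fix an optimal $k$-cluster $\mathcal Q$ for the objective at hand, and let $r$ be its value.

We will *guess* $r$, which is one of at most $n^2$ distances, and some information about $\mathcal Q$. This means that we run the procedure for every possibility and return the best $k$-cluster found. It is therefore enough to analyse the correct guess.

### 4.1 Diameter

Guess the partition $\mathcal T$ of $S$ into the non-empty sets $Q\cap S$ with $Q\in\mathcal Q$. There are $B_{p_c}$ possibilities. For a non-empty set $T$ of diameter at most $r$, put
$$A(T)=T\cup\big(N_r(T)\setminus S\big).$$
This set has diameter at most $2r$. Indeed, a pair in $A(T)$ with an endpoint in $T$ has distance at most $r$. Any other pair lies outside $S$, so (1) applies with any middle vertex from $T$. Moreover, if $Q\in\mathcal Q$ and $Q\cap S\subseteq T\subseteq Q$, then $Q\subseteq A(T)$.

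Let $L$ consist of the frames $(V,A(T))$ for $T\in\mathcal T$, and let $F_v=(V,A(\{v\}))$. The clusters meeting $S$ fit their respective frames in $L$, which gives (i). Hence, if $v$ is not covered by $L$, then $Q(v)$ avoids $S$. It is therefore contained in $A(\{v\})$, which gives (ii). All areas have diameter at most $2r$, so Lemma 1 yields:

▶ **Theorem 2.** *The problem $(\|\cdot\|_\infty,\mathrm{diam})$-$k$-CLUSTER has a 2-approximation that runs in time $\mathcal O^*(B_{p_c})$.*

### 4.2 Radius

For radius we use the frames
$$F(C)=\big(C,\ N_{3r}(C)\big).$$
A set that fits $F(C)$ has radius at most $3r$ by definition: it contains a candidate, and every candidate is within $3r$ of the whole area.

Fix a centre in each cluster of $\mathcal Q$. Guess the set $Z$ of centres that lie in $S$. Also guess the family $\mathcal T$ of non-empty sets $Q\cap S$, taken over the clusters $Q$ whose centre is outside $S$. The sets in $\mathcal T$, the set $Z$ and the rest of $S$ form a partition of $S$ with two distinguished, possibly empty, parts. So there are at most $(p_c+1)^2B_{p_c}$ possibilities.

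Put $C(T)=N_r(T)\setminus S$. We claim:

$(*)$ *If $Q\in\mathcal Q$ has its centre $c$ outside $S$, and $T\neq\emptyset$ satisfies $Q\cap S\subseteq T\subseteq Q$, then $Q$ fits $F(C(T))$.*

First, $c\in Q\cap C(T)$. Next, let $c'\in C(T)$ and $u\in Q$. If $u\in T$, then $d(c',u)\le r$. Otherwise $u$, $c$ and $c'$ all lie outside $S$. For any $t\in T$, two applications of (1) then give
$$d(c',u)\le d(c',c)+d(c,u)\le d(c',t)+d(t,c)+d(c,u)\le 3r. \tag{2}$$
This proves $(*)$.

Let $L$ consist of the frames $F(\{z\})$ for $z\in Z$ and $F(C(T))$ for $T\in\mathcal T$, and let $F_v=F(C(\{v\}))$. A cluster with centre $z\in Z$ fits $F(\{z\})$. Every other cluster $Q$ meeting $S$ fits $F(C(Q\cap S))$ by $(*)$. This gives (i). Hence, if $v$ is not covered by $L$, then $Q(v)$ avoids $S$, and $(*)$ with $T=\{v\}$ gives (ii). Lemma 1 yields:

▶ **Theorem 3.** *The problem $(\|\cdot\|_\infty,\mathrm{rad})$-$k$-CLUSTER has a 3-approximation that runs in time $\mathcal O^*(B_{p_c})$.*

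A small example shows why the choice among the candidates is left to the matching. Take $k=3$ and six vertices $a,a',b,b',c,c'$. Give distance 1 to the pairs $ac$, $a'c$, $ac'$, $a'c'$, $cc'$, $bb'$ and $bc'$, and a large distance $\Delta$ to all others. The set $\{a,a',b,b'\}$ covers all conflicts, and the clusters $\{a,a',c\}$ and $\{b,b',c'\}$ have radius 1. Both $c$ and $c'$ are candidates for $T=\{a,a'\}$. However, the only cluster of radius below $\Delta$ that contains $b'$ is $\{b,b',c'\}$. Committing to $c'$ as the centre for $T$ would therefore force radius $\Delta$.

### 4.3 Two Variations

The results of this subsection are not needed for the main result. They recover the remaining statements among Theorems 1–6 of [4].

With parameter $p$, no partition has to be guessed for radius. Take $S=P$ and guess only $Z$. Let $L$ consist of the frames $F(\{z\})$ for $z\in Z$, and keep $F_v=F(C(\{v\}))$. Property (i) holds as before. If $v$ is not covered by $L$, then the centre $c$ of $Q(v)$ is outside $P$, so $c\in C(\{v\})$. A vertex $c'\in C(\{v\})$ belongs to no conflict at all. Thus (2) holds with $t=v$ for every $u\in Q(v)$, which gives (ii). Hence:

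▶ **Theorem 4.** *The problem $(\|\cdot\|_\infty,\mathrm{rad})$-$k$-CLUSTER has a 3-approximation that runs in time $\mathcal O^*(2^p)$.*

Now let $S$ be a minimum vertex cover again, and guess the centres of all clusters that meet $S$. There are at most $p_c$ of them. Put $F_v=(\{v\},N_{2r}(\{v\}))$, and let $L$ consist of the frames $F_c$ of the guessed centres $c$. Each of these clusters fits the frame of its centre, which gives (i). If $v$ is not covered by $L$, then $Q(v)$ avoids $S$. Applying (1) with the centre of $Q(v)$ as middle vertex gives (ii). Any set fitting some $F_v$ has radius at most $2r$, so:

▶ **Theorem 5.** *The problem $(\|\cdot\|_\infty,\mathrm{rad})$-$k$-CLUSTER has a 2-approximation that runs in time $\mathcal O^*(n^{p_c})$.*

Since $p_c\le p$ and $B_p\le n^p$, Theorems 1 and 2 of [4] follow from our Theorems 2 and 5.

## 5 Lower Bound

We use the gadget of [4] with two simplifications. The colour classes are plain copies of the input vertex set, and there is enough padding to fill every cluster on its own.

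Let $(H,\ell)$ be an instance of Dominating Set with $\ell\ge1$ and non-empty vertex set $U$. The clustering instance has the following vertices:

- the set $U$;
- copies $Y_1,\dots,Y_\ell$ of $U$ and a singleton $Y_0=\{y_0\}$, whose union we call $Y$;
- *anchors* $a_0,\dots,a_\ell$;
- a set $X$ of $(\ell+1)k$ padding vertices, where the lower bound $k$ is one more than the number of vertices in the first three items.

Put $S=\{y_0,a_0,\dots,a_\ell\}$. The graph is complete, so its weights are the distances. Weight 1 is given to the pairs joining

- $a_i$ to a vertex of $Y_i$, for $0\le i\le\ell$;
- $y_0$ to another vertex of $Y$;
- a vertex of $X$ to a vertex of $Y$;
- a copy of $v\in U$ to a vertex $u\in U$ that equals $v$ or is adjacent to $v$ in $H$.

Of the remaining pairs, those that meet $S$ or join $Y$ to $U$ get weight 3. All others get weight 2. The construction takes polynomial time, as we may assume $\ell\le|U|$.

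*The set $S$ covers all conflicts.* A conflict must have weight 3, and its endpoints must both be at distance 1 from some third vertex. A pair of weight 3 that avoids $S$ consists of some $y\in Y\setminus Y_0$ and some $u\in U$. All vertices at distance 1 from $u$ lie in $Y\setminus Y_0$, and none of these is at distance 1 from $y$. So this pair is not a conflict, and $p_c\le\ell+2$.

*A dominating set gives radius 1.* Suppose $v_1,\dots,v_\ell$ dominate $H$, with repetitions allowed. Take as centres $y_0$ and, for each $i\ge1$, the copy $y_i$ of $v_i$ in $Y_i$. Assign $a_i$ to $y_i$ for $0\le i\le\ell$, and assign the rest of $Y$ to $y_0$. Assign each $u\in U$ to some $y_i$ such that $v_i$ dominates $u$. Finally, give every centre $k$ vertices of $X$. This is a $k$-cluster of maximum radius 1.

*Radius below 3 gives a dominating set.* Consider a $k$-cluster of maximum radius less than 3, and fix a centre in each cluster. There are fewer than $(\ell+2)k$ vertices, hence at most $\ell+1$ clusters. The cluster of $a_i$ has its centre in $Y_i\cup\{a_i\}$. These $\ell+1$ sets are disjoint, so each contains exactly one centre, and there are no other centres. Among the vertices of these sets, only the copies of vertices dominating $u\in U$ are at distance less than 3 from $u$. Thus the at most $\ell$ centres in $Y_1\cup\dots\cup Y_\ell$ are copies of vertices that together dominate $H$.

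A $(3-\varepsilon)$-approximation therefore returns a value below 3 exactly when $(H,\ell)$ is a yes-instance. As $p_c\le\ell+2$, a running time in $\mathcal O^*(g(p_c))$ would place Dominating Set in $\mathsf{FPT}$. We conclude:

▶ **Theorem 6.** *Let $\varepsilon>0$ and let $g$ be computable. Unless $\mathsf{FPT}=\mathsf W[2]$, the problem $(\|\cdot\|_\infty,\mathrm{rad})$-$k$-CLUSTER has no $(3-\varepsilon)$-approximation that runs in time $\mathcal O^*(g(p_c))$.*

## 6 Conclusions

With parameter $p_c$, diameter and radius are handled by the same procedure and within the same time bound. Only the frames differ. Lemma 1 makes no reference to distances, so it may also serve other objectives or other measures of non-metricity, such as those studied for the travelling salesperson problem in [7].

For both objectives, the only superpolynomial work besides finding the vertex cover is the enumeration of its partitions. We do not settle the question from [4] of whether ratio 2 for diameter can be reached in single-exponential time.

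## References

1. F. N. Abu-Khzam, C. Bazgan, K. Casel, and H. Fernau. Clustering with lower-bounded sizes: A general graph-theoretic framework. *Algorithmica*, 80(9):2517–2550, 2018.
2. G. Aggarwal, R. Panigrahy, T. Feder, D. Thomas, K. Kenthapadi, S. Khuller, and A. Zhu. Achieving anonymity via clustering. *ACM Transactions on Algorithms*, 6(3):49:1–49:19, 2010.
3. A. Armon. On min-max $r$-gatherings. *Theoretical Computer Science*, 412(7):573–582, 2011.
4. K. Casel. Resolving conflicts for lower-bounded clustering. In *13th International Symposium on Parameterized and Exact Computation (IPEC 2018)*, volume 115 of *LIPIcs*, pages 23:1–23:14, 2019.
5. R. G. Downey and M. R. Fellows. *Fundamentals of Parameterized Complexity*. Springer, 2013.
6. J. E. Hopcroft and R. M. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. *SIAM Journal on Computing*, 2(4):225–231, 1973.
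7. J. Zhao, Z. Sheng, and M. Xiao. Parameterized approximation algorithms for TSP on non-metric graphs. arXiv:2503.03642, 2025.
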